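# SPECTRAL CLUSTERING IN OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral clustering recovers $k$ almost-balanced clusters of a graph $G$ with misclassified volume $O(\mathrm{vol}(G)/\Upsilon(k))$ once the gap $\Upsilon(k)$ exceeds a constant. A recent Nyström-based algorithm attains this guarantee in $O(k^4n+k^2m\log n+k^6)$ time when $\lambda_{k+1}=\Omega(1)$. We attain it under the same assumptions in $O(n+k\log^{11}k)$ time, using degree and random-neighbour queries. This is $O(n)$ for every $k\le n/\log^{11}n$, whatever the number of edges and their weights. For general $\lambda_{k+1}$, given up to a constant factor, the running time in this range of $k$ is $O(n/\lambda_{k+1})$, and we prove a matching lower bound.

## 1 INTRODUCTION

Spectral clustering (Ng et al., 2001) is a standard method for dividing a graph with $n$ vertices and $m$ edges into $k$ clusters. It has two stages:

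1. Embed the vertices using the first $k$ eigenvectors of the normalized Laplacian.
2. Group the embedded points with $k$-means.

Its accuracy is governed by $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)$, the ratio of the $(k+1)$-st eigenvalue to the $k$-way expansion. For almost-balanced clusters and $\Upsilon(k)$ above a constant, the misclassified volume is $O(\mathrm{vol}(G)/\Upsilon(k))$ (Macgregor & Sun, 2022). The SCNM algorithm of Anonymous (2026) keeps this guarantee and runs in $O(k^4n+k^2m\log n+k^6)$ time. Even for $k=2$, it makes logarithmically many passes over the edges, although its output consists of only $n$ labels. This leads to the following question:

*Can the guarantee of spectral clustering be achieved in time proportional to the size of the output?*

We show that it can. Our algorithm runs in $O((n+k\log^{11}k)/\lambda_{k+1})$ time on arbitrary weighted graphs (Theorem 3.1). The time bound of SCNM is established for $\lambda_{k+1}=\Omega(1)$, as Section 3.2 explains. In that regime our algorithm takes $O(n)$ time for all $k\le n/\log^{11}n$. We also prove that the term $n/\lambda_{k+1}$ is optimal in our query model, and that an additive term $k\log k/\lambda_{k+1}$ is unavoidable (Theorem 5.1).

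### 1.1 Related Work

The analysis through $\Upsilon(k)$ is due to Peng et al. (2017), who also give an $\tilde O(m)$-time algorithm under a gap polynomial in $k$. Macgregor & Sun (2022) reduce the gap required by classical spectral clustering to a constant. Macgregor (2023) accelerates the embedding with the power method, and Anonymous (2026), whose main theorem we improve, uses the Nyström method. Sun et al. (2026) obtain inner and outer conductance guarantees in $\tilde O(mk^2)$ time. All of these algorithms read every edge. Sun & Zanetti (2019) sparsify a clustered graph to $\tilde O(n/\lambda_{k+1})$ edges, after which a clustering algorithm must still be run.

The closest techniques come from sublinear algorithms. Counting collisions of random walks goes back to Goldreich & Ron (2000), and Czumaj et al. (2015) use it to group sampled vertices. Gluch et al. (2021) and Kapralov et al. (2026) build clustering oracles for regular graphs whose clusters have inner conductance $\varphi$ and outer conductance $\epsilon$. The latter oracle has error rate $(\epsilon/\varphi^2)^{\Omega(1)}$, and its stated trade-off labels all vertices in roughly $n^{1+O(\epsilon\log(1/\epsilon)/\varphi^2)}$ time.

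We take from Kapralov et al. (2026) the idea of estimating the spectral projection by a signed mixture of walks with small coefficients. Kapralov & Kochetkova (2026) use binomial filters at geometrically increasing scales to classify pairs of vertices in noisy graphs, and our filter is of the same type. Our last step uses the algorithm of Wilson (1996), which Pilavcı et al. (2020) applied to label propagation. Our contribution is a multilevel scheme whose costs form a geometric series, together with an analysis that keeps the error linear in $1/\Upsilon(k)$ for arbitrary degrees.

## 2 PRELIMINARIES

### 2.1 Notation

Let $G=(V,E,w)$ be an undirected weighted graph with positive degrees $d(u)$. Write $\mathrm{vol}(S)=\sum_{u\in S}d(u)$ and $S^c=V\setminus S$. The conductance of $S$ is $\Phi(S)=w(S,S^c)/\min\{\mathrm{vol}(S),\mathrm{vol}(S^c)\}$, and $\rho_G(k)$ is the minimum of $\max_i\Phi(S_i)$ over all $k$-way partitions.

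Let $\pi(u)=d(u)/\mathrm{vol}(G)$. **All integrals, inner products and norms are taken with respect to $\pi$**, and $\|\cdot\|$ denotes the $L^2$ norm or the associated operator norm. Put $\delta_u=1_u/\pi(u)$, so that $\langle f,\delta_u\rangle=f(u)$. Let $P$ be the random walk matrix and $L=I-P$. The operator $L$ is self-adjoint, and its eigenvalues $\lambda_1\le\dots\le\lambda_n$ are those of the normalized Laplacian.

We will need to subdivide vertices. For this purpose we identify each vertex $u$ with an interval of length $\pi(u)$, so that these intervals partition $[0,1]$. An operator on functions on $V$ acts on $L^2[0,1]$ by first averaging over each vertex. This convention preserves self-adjointness, positivity and operator norms.

### 2.2 Spectral Clustering

Fix $2\le k<n$ and a partition $S_1,\dots,S_k$ with $\Phi(S_i)\le\rho$. We assume that it is *almost-balanced*, meaning that $\pi(S_i)\in[\frac1{2k},\frac2k]$ for all $i$. Let $0<\lambda\le\min\{1,\lambda_{k+1}\}$ and $\varepsilon\triangleq\rho/\lambda$.

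Let $\Pi$ be the projection onto the first $k$ eigenfunctions of $L$, and let $Q$ be the projection onto the functions that are constant on each cluster. We use the following form of the structure theorem (Peng et al., 2017; Macgregor & Sun, 2022; Anonymous, 2026).

**Lemma 2.1.** *We have $\lambda_k\le2\rho$, $\|\Pi-Q\|^2\le2\varepsilon$ and $\|\Pi-Q\|_F^2\le2\varepsilon k$.*

*Proof.* We have $\langle1_{S_i},L1_{S_i}\rangle\le\rho\pi(S_i)$. Applying $(a-b)^2\le2a^2+2b^2$ to the crossing edges gives $\langle f,Lf\rangle\le2\rho\|f\|^2$ whenever $f=Qf$. Hence $\lambda_k\le2\rho$. Since $L\succeq\lambda(I-\Pi)$, we also obtain $\|(I-\Pi)Q\|^2\le2\varepsilon$ and $\|(I-\Pi)Q\|_F^2\le\varepsilon k$. Projections of equal rank satisfy $\|\Pi-Q\|=\|(I-\Pi)Q\|$ and $\|\Pi-Q\|_F^2=2\|(I-\Pi)Q\|_F^2$. □

### 2.3 The Access Model

In unit time the algorithm may ask for $d(u)$, or for a random neighbour $v$ of $u$ drawn with probability $w(u,v)/d(u)$. Adjacency arrays of an unweighted graph support these queries directly. For weighted adjacency lists, alias tables support them after $O(m)$ preprocessing (Vose, 1991). Arithmetic operations, floors, logarithms and uniform random numbers have unit cost. Sparse vectors are stored in hash tables.

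### 2.4 Probabilistic Tools

**Lemma 2.2** (Talagrand's inequality, in the form of Bousquet (2002))**.** *Let $\xi_1,\xi_2,\dots$ be finitely many i.i.d. vectors in a finite-dimensional Hilbert space. Suppose that*

$$\|\xi_j\|\le b,\qquad \sum_j\mathbb E\|\xi_j\|^2\le\mathsf V,\qquad \sup_{\|f\|\le1}\sum_j\mathbb E\langle f,\xi_j\rangle^2\le\sigma^2 .$$

*Let $Z=\|\sum_j(\xi_j-\mathbb E\xi_j)\|$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$Z\le\mathbb EZ+\sqrt{2x(\sigma^2+4b\,\mathbb EZ)}+\tfrac23bx\le2\sqrt{\mathsf V}+\sigma\sqrt{2x}+3bx .$$

Now consider a finite Markov chain that is absorbed almost surely. Wilson's algorithm starts with a forest consisting of the absorbing states. From each remaining state in turn, it runs the chain until it meets the forest and adds the loop-erased path.

**Lemma 2.3** (Wilson, 1996)**.** *For every transient state $u$, the root of the tree containing $u$ is distributed as the state at which the chain started from $u$ is absorbed. The expected total number of transitions is $\mathrm{tr}(I-P')^{-1}$, where $P'$ is the transition matrix restricted to the transient states.*

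Both assertions follow from Wilson's cycle-popping theorem. Neither the forest nor the number of transitions out of $u$ depends on the processing order, so one may process $u$ first.

## 3 ALGORITHM

This section presents the multilevel spectral clustering algorithm, MLSC, which has the following guarantee.

**Theorem 3.1** (Main Result)**.** *There is a universal constant $C$ such that the following holds. Let $G$ be a weighted graph on $n$ vertices with an almost-balanced partition $\{S_i\}_{i=1}^k$ satisfying $\Phi(S_i)\le\rho$. Given $k$ and a number $\lambda\in(0,1]$ with $C\rho\le\lambda\le\lambda_{k+1}$, MLSC runs in time*

$$O\!\left(\frac{n+k\log^{11}k}{\lambda}\right).$$

*With probability at least $9/10$, it returns a partition $\{A_i\}_{i=1}^k$ that, after renumbering, satisfies*

$$\sum_{i=1}^k\mathrm{vol}(A_i\triangle S_i)=O(\rho/\lambda)\cdot\mathrm{vol}(G).$$

*In particular, for the optimal clusters and $\lambda=\Theta(\lambda_{k+1})$, the misclassified volume is $O(\mathrm{vol}(G)/\Upsilon(k))$.*

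### 3.1 Description of the Algorithm

**Constants.** Set $\theta=10^{-5}$ and $\gamma=10^{-30}$. Let $\Lambda$ be a sufficiently large odd integer constant, and put

$$\eta=\Lambda^{-6},\qquad t=\lceil(2/\lambda)\ln(4/\eta)\rceil .$$

We then choose $C$ so that $t\rho\le\eta/4$ and $\sqrt{2\varepsilon}\le\eta/4$. Constants in $O(\cdot)$ may depend on $\Lambda$. We write $o(1)$ for a quantity that tends to zero as $\Lambda\to\infty$, uniformly in all other parameters.

**Scales.** Let $\ell_0\ge2$ be the least integer with $\Lambda^{\ell_0}\ge10^4\ell_0\ln k$, and let $M=\Lambda^{\ell_0}=O(\log^{1.1}k)$. For $\ell\ge\ell_0$ define

$$N_\ell=k\Lambda^{10\ell},\qquad \ell(u)=\min\{\ell\ge\ell_0:\pi(u)\ge1/N_\ell\},$$

$$W_\ell=\{u:\ell(u)\le\ell\},\qquad U_\ell=\{u:\ell(u)\ge\ell\}.$$

At scale $\ell$, each $u\in W_\ell$ is divided into $\lfloor N_\ell\pi(u)\rfloor$ equal *cells*. Every cell $\Delta$ has length $|\Delta|\in[1/N_\ell,2/N_\ell]$. Cells are represented implicitly.

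**Sketches.** Let $T=(I-L/2)^t$ be the operator of $t$ lazy steps. For $r\ge1$, write

$$\chi_r(x)=\mathbb P[\mathrm{Bin}(2r-1,x)\ge r]=\sum_{j=r}^{2r-1}\beta_{r,j}x^j,$$

$$K_r=\chi_r(T),\qquad B_r=\sum_j|\beta_{r,j}|,\qquad \bar K_r=\frac1{B_r}\sum_j|\beta_{r,j}|T^j .$$

The sketch $\mathrm{Sk}_\ell(u;r,R)$ is the average of $R$ independent copies of the following random function. Choose $j$ with probability $|\beta_{r,j}|/B_r$ and take $jt$ lazy steps from $u$. If the endpoint is outside $W_\ell$, return $0$. Otherwise choose a uniform cell $\Delta$ of the endpoint and return $\mathrm{sgn}(\beta_{r,j})B_r1_\Delta/|\Delta|$. We abbreviate $\mathrm{Sk}_\ell(u;r)=\mathrm{Sk}_\ell(u;r,\Lambda^{2r})$.

The algorithm has four steps.

**1. Seeding.** Draw a list $\Omega$ of $kM$ independent points from $\pi$. Repeated vertices count as different points. For $\ell=\ell_0,\ell_0+1,\dots$, as long as $\Omega\cap U_\ell\neq\emptyset$, do the following.

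- For every $u\in\Omega\cap U_\ell$, draw two independent copies $z_u,z_u'$ of $\mathrm{Sk}_\ell(u;\ell(u),\Lambda^{5\ell+\ell(u)})$. Repeat this $\Lambda^\ell$ times, and let $g(u,v)$ be the median of $\langle z_u,z'_v\rangle/k$. Put $D(u,v)=g(u,u)+g(v,v)-2g(u,v)$.
- Call $v\in\Omega\cap U_\ell$ *eligible* if it has not been deleted and $0\le g(v,v)\le3$. Let $\mathrm{Ball}(u,\varrho)$ be the set of eligible $v$ with $D(u,v)\le\varrho^2$.
- Scan the points once. If $u$ is eligible, $g(u,u)\ge1/5$ and $|\mathrm{Ball}(u,3\gamma)|\ge M/8$, create the *seed* $(u,\ell)$ and delete $\mathrm{Ball}(u,7\gamma)$.

**2. Growth.** Treat each scale $\ell$ that has a seed separately. Put $N=N_\ell$, $\tau_r=N\Lambda^{-3r}$ and

$$J=\lceil2\log_2N\rceil+\ell-1,\qquad r_i=\min\{\ell,J+1-i\}\quad(0\le i\le J).$$

A seed $s=(u,\ell)$ starts with $y_0^s=\frac1k\mathrm{Sk}_\ell(u;j,\lceil\Lambda^{9j}/j\rceil)$, where $j=\ell(u)$. In round $i=1,\dots,J$, with $\tau=\tau_{r_i}$, do the following.

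- Make $\lceil\tau\pi(U_\ell)\rceil$ independent trials, each active with probability $\tau\pi(U_\ell)/\lceil\tau\pi(U_\ell)\rceil$. An active trial draws a vertex from $\pi$ conditioned on $U_\ell$ and takes $t$ lazy steps. It produces the endpoint $v$ if $v\in W_\ell$.
- For each point $v$ produced, draw a test sketch $z_v=\mathrm{Sk}_\ell(v;r_{i-1})$. Seed $s$ *accepts* the point if $\langle y^s_{i-1},z_v\rangle\ge\theta$.
- Drop every seed that accepts more than $4\tau/k$ points. For every other seed, set $y_i^s=\frac1\tau\sum_{v\text{ accepted}}\mathrm{Sk}_\ell(v;r_i)$, using fresh sketches.

Let $\hat h_s=\frac1{\tau_1}\sum_v\delta_v$, where the sum is over the points accepted by $s$ in round $J$. For a dropped seed let $\hat h_s=0$.

**3. Extension.** Put $Y=\{u:\pi(u)\ge\frac1{4nk}\}$, $\kappa=\lambda k/n$, and

$$\omega_s=\frac{\hat h_s}{\max\{1,\sum_{s'}\hat h_{s'}\}},\qquad\omega=\sum_s\omega_s,\qquad q=\lambda\omega+\kappa1_Y .$$

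At a vertex $u$, the *marked walk* moves to a random neighbour, stops with mark $s$, or pauses. The probabilities are proportional to $1$, $\lambda\omega_s(u)$ and $\kappa1_Y(u)$, respectively.

Run Wilson's algorithm with absorbing states $(u,s)$ and $(u,\text{pause})$. For every nonempty tree rooted at some $(u,\text{pause})$, run a marked walk from $u$ with $\kappa=0$ for at most $t^*=\lceil24(\eta\lambda)^{-1}\ln(900n^2)\rceil$ transitions. If this walk stops, its mark becomes the mark of the tree. Every vertex inherits the mark of its tree, if there is one.

**4. Voting.** Perform Step 3 three times independently. A vertex receives label $s$ if it gets mark $s$ at least twice. Keep the $k$ label classes of largest volume, padding with empty classes if necessary, and add all other vertices to the first class. Fill each empty class with a vertex taken from a class that has at least two vertices.

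### 3.2 Further Discussion

The power method applies an operator of depth $\log n$ to the whole graph. MLSC uses long walks only from sparse samples. At level $r$, the sample has density $\Lambda^{-3r}$ and each point launches $\Lambda^{2r}$ walks of length $O(r/\lambda)$, so the costs are proportional to the summable sequence $r\Lambda^{-r}$. Thresholding contracts the error inherited from the previous level, which prevents errors from accumulating. The scales allow different clusters to have very different degrees.

Anonymous (2026) states the running time of SCNM without $\lambda_{k+1}$. However, the filter depth in Equation (11) of that paper has denominator $\ln\frac{2-\lambda_k}{2-\lambda_{k+1}}$, so it is $O(\log n)$ only when $\lambda_{k+1}=\Omega(1)$. In general that analysis requires a depth chosen according to $\lambda_{k+1}$, and it incurs a term $k^2m\log n/\lambda_{k+1}$. Theorem 3.1 improves on this for every $k$ and $\lambda_{k+1}$, even if $O(m)$ preprocessing is charged. When $\lambda_{k+1}=\Omega(1)$, our parameter $\lambda$ is simply a constant. The value of $\rho$ is never needed.

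Our result is asymptotic: the constants are very large, and we make no claim about practical performance. Optimality refers to the model of Section 2.3. On sparse graphs with very small $\lambda_{k+1}$, an algorithm that reads all edges can be faster.

## 4 APPROXIMATION GUARANTEE OF THE ALGORITHM

This section derives Theorem 3.1 from six lemmas, which are proved in Appendix B.

### 4.1 Analyzing the seeds and their growth

At scale $\ell$, define the embedding of a vertex $u$ and the centre of a cluster $S$ by

$$F_u=\frac{1_{W_\ell}K_{\ell(u)}\delta_u}{\sqrt k},\qquad c_S=\frac{1_{S\cap W_\ell}}{\sqrt k\,\pi(S)} .$$

The first lemma shows that Step 1 finds almost every cluster exactly once, at a scale suited to its degrees.

**Lemma 4.1** (Seeding)**.** *With probability at least $0.97$, there is a set of seeds, called* sound*, and an injective map $s\mapsto S(s)$ from the sound seeds to the clusters with the following properties.*

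1. *There are $O(\varepsilon k)$ unsound seeds, and $O(\varepsilon k)$ clusters lie outside the image of the map.*
2. *For every sound seed $s=(u,\ell)$, with $S=S(s)$,*

$$\|F_u-c_S\|\le5\gamma,\qquad\|c_S\|^2\ge1/6,\qquad\pi(S\cap U_\ell)\ge\pi(S)/64 .\tag{1}$$

From now on we condition on such an outcome of Step 1. Fix a sound seed with scale $\ell$ and cluster $S$. A function $y$ supported on $W_\ell$ is *$r$-faithful* if, for some $\alpha\ge2\theta$,

$$\|K_ry-\alpha1_S\|^2\le\gamma/k\qquad\text{and}\qquad\|y\|^2\le\Lambda^{3r/2}/k .\tag{2}$$

Define the acceptance probability and the *leak* of $y_i$ by

$$a_i(v)=\mathbb P\big[\langle y_i,\mathrm{Sk}_\ell(v;r_i)\rangle\ge\theta\ \big|\ y_i\big],\qquad\mathcal E_i=k\int_{S^c}a_i .$$

For the analysis, $y_i$ is defined by its formula even if the seed is dropped in round $i$.

**Lemma 4.2** (Testing)**.** *If $y_i$ is $r_i$-faithful, then $\mathcal E_i\le k\|a_i-1_S\|_1\le2\gamma/\theta^2$.*

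The next lemma shows that faithfulness passes from one round to the next, while the leak contracts.

**Lemma 4.3** (One round)**.** *Let $x=\Lambda^\ell$.*

1. *The function $y_0$ is $\ell$-faithful with probability at least $1-2e^{-x}$.*
2. *Condition on any history in which the seed reaches round $i$ and $y_{i-1}$ is $r_{i-1}$-faithful. With probability at least $1-3e^{-x}$, the seed survives round $i$ and $y_i$ is $r_i$-faithful.*
3. *Under the same conditioning, $\mathbb E\,\mathcal E_i\le\mathcal E_{i-1}/400+C_1200^{r_i}\varepsilon$ for a universal constant $C_1$.*

Iterating this lemma controls the total incorrectly marked mass

$$\Xi\triangleq\sum_{s\text{ sound}}\int_{S(s)^c}\hat h_s+\sum_{s\text{ unsound}}\int\hat h_s .$$

**Lemma 4.4** (Growth)**.** *With probability at least $0.97$, we have $\Xi=O(\varepsilon)$ and every sound seed satisfies*

$$\int_{S(s)}\min\{1,\hat h_s\}\ge\eta\,\pi(S(s)).\tag{3}$$

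### 4.2 Bounding the misclassified volume

Let $V_0$ be the union of the clusters without a sound seed. Once a constant fraction of every other cluster is marked, Steps 3 and 4 lose only a constant factor.

**Lemma 4.5** (Extension)**.** *If (3) holds for every sound seed, then with probability at least $0.98$ the output, after renumbering, satisfies*

$$\sum_i\pi(A_i\triangle S_i)=O\big(\varepsilon+\Xi+\pi(V_0)\big).$$

Lemma 4.1 gives $\pi(V_0)=O(\varepsilon)$. Hence the misclassified volume is $O(\varepsilon)\,\mathrm{vol}(G)$ with probability at least $0.92$.

### 4.3 Running Time Analysis

If $\ell(u)>\ell_0$, then $\pi(u)N_{\ell(u)}<\Lambda^{10}$. Therefore

$$\sum_{\ell\ge\ell_0}N_\ell\,\pi(U_\ell)\le2\sum_u\pi(u)N_{\ell(u)}\le2(kM^{10}+\Lambda^{10}n)=O(n+k\log^{11}k).\tag{4}$$

The work at all scales can be charged to this sum.

**Lemma 4.6.** *The expected running time of MLSC is $O((n+k\log^{11}k)/\lambda)$.*

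We stop the algorithm when it exceeds $100$ times this bound. This adds at most $0.01$ to the failure probability and completes the proof of Theorem 3.1. □

## 5 LOWER BOUNDS

The following bounds hold even when the clusters are the connected components. In that case Theorem 3.1 gives exact recovery. The proofs are in Appendix C.

**Theorem 5.1.** *Let $0<\lambda\le1/2$. Consider algorithms in the model of Section 2.3 that succeed with probability at least $9/10$ on every weighted graph with $n$ vertices, $k$ almost-balanced components and $\lambda_{k+1}\in[\lambda,2\lambda]$.*

1. *If $k\ge2$, $n\ge100k$ and $2k$ divides $n$, then achieving misclassified volume at most $\mathrm{vol}(G)/10$ requires more than $n/(1000\lambda)$ queries.*
2. *If $k=3h$ and $n=8h$ for a sufficiently large integer $h$, then exact recovery requires $\Omega(k\log k/\lambda)$ queries.*

Thus the complexity is $\Theta(n/\lambda_{k+1})$ for $k\le n/\log^{11}n$, and the bound $O(n/\lambda_{k+1})$ cannot extend to all $k$. We do not determine the exact power of $\log k$ in the additive term.

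## A OMITTED DETAILS FROM SECTION 3

This appendix collects the properties of the filters and sketches. Note that $\bar K_r$ is a self-adjoint Markov operator, and that $|K_rf|\le B_r\bar K_r|f|$ pointwise.

**Lemma A.1** (Filters)**.** *For every $r\ge1$ the following hold.*

1. *$1\le B_r\le9^r$, $\|K_r\|\le1$, $\|K_r-\Pi\|\le\eta^r$, $\|T-Q\|\le\eta$ and $\|K_r-Q\|\le2\eta$.*
2. *If $u\in W_\ell$ and $r\le\ell$, then $\|\bar K_r\delta_u\|\le3\sqrt{N_\ell}\,\Lambda^{-5r}$.*
3. *Every cluster $S$ satisfies $\langle\bar K_r1_S,\bar K_r1_{S^c}\rangle\le4rt\rho\,\pi(S)$.*

*Proof.* The $k$ largest eigenvalues of $T$ lie in $[1-t\rho,1]$, and the others lie in $[0,\eta/4]$. Thus $\|T-\Pi\|\le\eta/4$, while Lemma 2.1 gives $\|\Pi-Q\|\le\eta/4$. On $[0,1]$ we have $0\le\chi_r(x)\le\min\{1,(4x)^r\}$ and $\chi_r(1-x)=1-\chi_r(x)$. These facts give the norm bounds. Expanding the binomial probabilities gives $1=\chi_r(1)\le B_r\le\sum_j\binom{2r-1}j2^{2r-1-j}\le9^r$.

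For the second claim, a probability density $f$ satisfies $\|Qf\|\le\sqrt{2k}$ by balance, and so $\|Tf\|\le\sqrt{2k}+\eta\|f\|$. Iterating gives $\|T^j\delta_u\|\le2\sqrt k+\eta^j\sqrt{N_\ell}$. Now use $j\ge r$ and $\sqrt k=\sqrt{N_\ell}\Lambda^{-5\ell}$.

The inner product in the third claim is the probability that a stationary lazy walk of a random length at most $4rt$ starts in $S$ and ends outside it. Each step crosses from $S$ to $S^c$ with probability at most $\rho\pi(S)$. □

Applying the second claim with scale and order both equal to $j=\ell(u)$ gives, for every $u$ and $\ell$,

$$\|\bar K_j\delta_u\|\le3\sqrt k,\qquad\|1_{W_\ell}\bar K_j\delta_u\|_\infty\le3\sqrt{N_\ell k}.\tag{5}$$

**Lemma A.2** (Sketches)**.** *Let $z=\mathrm{Sk}_\ell(u;r,R)$, $N=N_\ell$ and $W=W_\ell$.*

1. *$\mathbb Ez=1_WK_r\delta_u$, and $\mathbb E|z|\le B_r\bar K_r\delta_u$ pointwise.*
2. *$\|z\|\le B_r\sqrt N$ and $\mathbb E\|z-\mathbb Ez\|^2\le B_r^2N/R$.*
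3. *For every $f$, both $\mathbb E\langle f,z\rangle^2$ and $R\,\mathrm{Var}\langle f,z\rangle$ are at most $B_r^2\langle f^2,1_W\bar K_r\delta_u\rangle\le B_r^2(\bar K_rf^2)(u)$.*
4. *If $r'\le\ell$, then $\|K_{r'}z\|\le3B_rB_{r'}\sqrt N\Lambda^{-5r'}$.*

*Proof.* By reversibility, the endpoint of $jt$ lazy steps from $u$ has density $T^j\delta_u$. This gives the first claim, and shows that one copy selects the cell $\Delta$ with probability $\int_\Delta\bar K_r\delta_u$.

Such a copy has norm $B_r|\Delta|^{-1/2}\le B_r\sqrt N$. Its inner product with $f$ is $\pm B_r$ times the average of $f$ on $\Delta$. Jensen's inequality and independence now give the second and third claims. Finally, $K_{r'}$ maps a nonzero copy to $\pm B_rK_{r'}\delta_v$ for some $v\in W$, so Lemma A.1(2) gives the last claim. □

## B OMITTED DETAILS FROM SECTION 4

### B.1 Proof of Lemma 4.1

*1. Good points.* Call a vertex $u$ *good* if $\|(\Pi-Q)\delta_u\|\le\gamma\sqrt k/2$, and *bad* otherwise. Since

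$$\sum_u\pi(u)\|(\Pi-Q)\delta_u\|^2=\|\Pi-Q\|_F^2\le2\varepsilon k,$$

the bad vertices have mass at most $8\varepsilon/\gamma^2$. With probability at least $0.99$, the number $n_{\rm bad}$ of bad points in $\Omega$ is therefore $O(\varepsilon kM)$.

For $j=\ell(u)$ we have $\|(K_j-\Pi)\delta_u\|\le\eta^j\sqrt{N_j}\le\gamma\sqrt k/2$. Hence every good $u\in S$ satisfies $\|F_u-c_S\|\le\gamma$ at every scale. The centres at a given scale are mutually orthogonal, and

$$\|c_S\|^2=\frac{\pi(S\cap W_\ell)}{k\pi(S)^2}\le2 .\tag{6}$$

*2. Sample counts.* Let $\ell_S$ be the least scale with $\pi(S\cap W_{\ell_S})\ge\pi(S)/2$. At this scale $\|c_S\|^2\ge1/4$ and $\pi(S\cap U_{\ell_S})\ge1/(4k)$. By Chernoff bounds, with probability at least $1-2ke^{-M/128}\ge0.99$, every cluster satisfies

- (a) $|\Omega\cap S\cap U_{\ell_S}|\ge3M/16$;
- (b) $|\Omega\cap S\cap U_\ell|<M/16$ whenever $\pi(S\cap U_\ell)<1/(32k)$.

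Only the least such $\ell$ needs to be considered in (b), because the sets $U_\ell$ decrease.

*3. Accuracy of the estimates.* Fix $\Omega$, a scale $\ell$ and points $u,v\in\Omega\cap U_\ell$. Write $N=N_\ell$, $j=\ell(u)$, $j'=\ell(v)$, $R=\Lambda^{5\ell+j}$ and $R'=\Lambda^{5\ell+j'}$. The error $\langle z_u,z'_v\rangle-k\langle F_u,F_v\rangle$ is the sum of the three uncorrelated terms

$$\langle z_u-\mathbb Ez_u,\mathbb Ez'_v\rangle,\qquad\langle\mathbb Ez_u,z'_v-\mathbb Ez'_v\rangle,\qquad\langle z_u-\mathbb Ez_u,z'_v-\mathbb Ez'_v\rangle .$$

By Lemma A.2(3) and (5), the first has variance at most

$$\frac{3B_j^2\sqrt{Nk}}R\,k\|F_v\|^2\le3(81/\Lambda)^jk^2\|F_v\|^2 .$$

The second is symmetric. Let $\zeta,\zeta'$ be single copies from the two sketches. The third term has variance at most

$$\frac{\mathbb E\langle\zeta,\zeta'\rangle^2}{RR'}\le\frac{B_j^2B_{j'}^2N\langle\bar K_j\delta_u,\bar K_{j'}\delta_v\rangle}{RR'}\le9(81/\Lambda)^{j+j'}k^2 .$$

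By Chebyshev's inequality, each repetition attains the following accuracy with probability at least $3/4$. The median therefore satisfies

$$|g(u,v)-\langle F_u,F_v\rangle|\le\gamma^3(1+\|F_u\|+\|F_v\|)\tag{7}$$

except with probability $e^{-\Lambda^\ell/8}$. The total failure probability over all pairs and scales is at most $2(kM)^2e^{-M/8}\le0.01$.

Assume from now on that all three events above hold. By (7), eligible points have $\|F_u\|\le2$, and so any two of them satisfy $|D(u,v)-\|F_u-F_v\|^2|\le\gamma^2$.

*4. The scan.* Let $(u,\ell)$ be a seed. If it deletes a good point of $S$, then $\|F_u-c_S\|\le9\gamma$. Since $\|F_u\|^2\ge1/5-5\gamma^3$ and the centres are orthogonal, this holds for at most one cluster.

Call the seed *sound* if $\mathrm{Ball}(u,3\gamma)$ contains at least $M/16$ good points when the seed is created, and let $S(s)=S$ be their cluster. Then $\|F_u-c_S\|\le\sqrt{10}\gamma+\gamma\le5\gamma$, and hence $\|c_S\|^2\ge1/6$. Property (b) gives the last inequality in (1).

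Every undeleted good point $v\in S\cap U_\ell$ is then eligible, by (6) and (7), and it has $D(u,v)\le37\gamma^2$. All these points are deleted. Since the sets $U_\ell$ decrease, $S$ receives no second sound seed.

Each unsound seed deletes at least $M/16$ bad points, so there are at most $16n_{\rm bad}/M$ unsound seeds.

Now suppose that $S$ has no sound seed, contains at most $M/16$ bad points, and loses no good point to an unsound seed. Then no good point of $S$ is ever deleted. By (a), at scale $\ell_S$ it has at least $M/8$ good points in $U_{\ell_S}$. These points have $g(u,u)\in[1/5,3]$ and pairwise $D(u,v)\le5\gamma^2$. The first of them to be scanned would create a seed and delete itself, which is a contradiction. Hence at most $32n_{\rm bad}/M=O(\varepsilon k)$ clusters have no sound seed. □

### B.2 Proof of Lemma 4.2

Write $r=r_i$ and $X_v=\langle y_i,\mathrm{Sk}_\ell(v;r)\rangle$. Since $y_i$ is supported on $W_\ell$, we have $\mathbb EX_v=(K_ry_i)(v)$. Rejecting a vertex of $S$, or accepting a vertex of $S^c$, requires $|X_v-\alpha1_S(v)|\ge\theta$. By Lemma A.2(3) and stationarity,

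$$\theta^2\|a_i-1_S\|_1\le\|K_ry_i-\alpha1_S\|^2+B_r^2\Lambda^{-2r}\|y_i\|^2\le\frac{\gamma+(81/\sqrt\Lambda)^r}k\le\frac{2\gamma}k .\qquad\square$$

### B.3 Proof of Lemma 4.3

Write $N,W,U$ for $N_\ell,W_\ell,U_\ell$.

*1. The initial function.* Let $j=\ell(u)\ge\ell$, $R=\lceil\Lambda^{9j}/j\rceil$ and $\psi=B_j^2/R$. Then $\psi\le(162\Lambda^{-9})^j\le(162\Lambda^{-9})^\ell$.

We have $\mathbb Ey_0=F_u/\sqrt k$. Also $Qc_S/\sqrt k=\alpha1_S$ with $\alpha=\|c_S\|^2\ge1/6$. Thus

$$\|K_\ell\mathbb Ey_0-\alpha1_S\|\le(5\gamma+3\eta)/\sqrt k,\qquad\|\mathbb Ey_0\|\le2/\sqrt k .$$

The function $y_0$ is a sum of $R$ i.i.d. vectors. By Lemma A.2 and (5), Lemma 2.2 applies to both $y_0$ and $K_\ell y_0$ with $b=\psi\Lambda^{5\ell}/\sqrt k$ and $\sigma^2=3\psi\Lambda^{5\ell}/k$. These values give $\sigma\sqrt{2x}+3bx=o(1)/\sqrt k$.

For $y_0$ we may take $\mathsf V=\psi\Lambda^{10\ell}/k\le(162\Lambda)^\ell/k$. For $K_\ell y_0$, Lemma A.2(4) allows $\mathsf V=9\psi B_\ell^2/k=o(1)/k$. Both inequalities in (2) follow, which proves the first claim.

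*2. The accepted sample.* In round $i$, write $r,\tau,K,\bar K,B$ for $r_i,\tau_{r_i},K_{r_i},\bar K_{r_i},B_{r_i}$. The trials, together with their sketches, are i.i.d. By reversibility, the expected number of accepted copies of $v$ is $\tau h(v)\pi(v)$, where

$$h=a_{i-1}\cdot1_W\cdot T1_U,\qquad0\le h\le a_{i-1}\le1 .$$

Lemma 4.2 gives $\|h\|^2\le\|h\|_1\le3/k$. By a Chernoff bound, the seed is dropped with probability at most $e^{-\tau/(9k)}\le e^{-x}$.

Equations (1) and (6) give $\pi(S\cap W)\ge\pi(S)/12$. Using $\|T-Q\|\le\eta$, we obtain

$$\int_Sh\ge\langle1_{S\cap W},T1_{S\cap U}\rangle-\|a_{i-1}-1_S\|_1\ge\Big(\frac1{768}-\eta-\frac{4\gamma}{\theta^2}\Big)\pi(S)\ge\frac{\pi(S)}{1000}.\tag{8}$$

*3. Faithfulness.* We have $\mathbb Ey_i=1_WKh$. Moreover $Q1_WQ(h1_S)=\alpha1_S$, where

$$\alpha=\frac{\pi(S\cap W)}{\pi(S)}\cdot\frac{\int_Sh}{\pi(S)}\ge\frac1{12000}\ge2\theta .$$

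Since $\|Qf\|\le\sqrt{2k}\|f\|_1$ for every $f$, Lemmas A.1 and 4.2 yield

$$\|K\mathbb Ey_i-\alpha1_S\|\le4\eta\|h\|+\sqrt{2k}\,\|h1_{S^c}\|_1\le\tfrac12\sqrt{\gamma/k}.$$

We apply Lemma 2.2 to the contributions of the trials to $y_i$ and to $Ky_i$. In both cases, Lemma A.2(2), Lemma A.2(3) and $h\le1$ allow $b=B\sqrt N/\tau$ and $\sigma^2=B^2/\tau$. Because $r\le\ell$,

$$\sqrt k\,bx=B\Lambda^{3r-4\ell}=o(1),\qquad k\sigma^2x=B^2\Lambda^{3r-9\ell}=o(1).\tag{9}$$

Every accepted point lies in $W$, so its fresh sketch $z$ satisfies

$$\mathbb E\|z\|^2\le9B^2N\Lambda^{-10r}+B^2N\Lambda^{-2r}\le2B^2N\Lambda^{-2r},\qquad\|Kz\|^2\le9B^4N\Lambda^{-10r}.$$

We may therefore take

$$\mathsf V=2B^2\Lambda^r\|h\|_1\ \text{ for }y_i,\qquad\mathsf V=9B^4\Lambda^{-7r}\|h\|_1\ \text{ for }Ky_i .\tag{10}$$

Except with probability $2e^{-x}$, it follows that $\|Ky_i-K\mathbb Ey_i\|=o(1)/\sqrt k$ and

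$$\sqrt k\,\|y_i\|\le\sqrt3+2\sqrt{6B^2\Lambda^r}+o(1)\le\Lambda^{3r/4}.$$

This proves the second claim.

*4. The leak.* Split $y_i=y_{\rm in}+y_{\rm out}$ according to whether the accepted point lies in $S$. Let $z_v=\mathrm{Sk}_\ell(v;r)$ be independent of $y_i$. By Markov's inequality,

$$\mathbb Ea_i(v)\le\frac2\theta\,\mathbb E|\langle y_{\rm in},z_v\rangle|+\frac4{\theta^2}\,\mathbb E\langle y_{\rm out},z_v\rangle^2.\tag{11}$$

Lemma A.2(1) gives $\mathbb E|y_{\rm in}|\le B\bar K1_S$. By Lemma A.1(3) and $t\rho=O(\varepsilon)$,

$$\int_{S^c}\mathbb E|\langle y_{\rm in},z_v\rangle|\le B^2\langle\bar K1_S,\bar K1_{S^c}\rangle\le4rB^2t\rho\,\pi(S)=O(200^r\varepsilon/k).$$

For the other term, put $h'=h1_{S^c}$, so that $\|h'\|^2\le\|h'\|_1\le\mathcal E_{i-1}/k$. The bounds (10) hold for $y_{\rm out}$ with $h'$ in place of $h$. Hence

$$\begin{aligned}\int\mathbb E\langle y_{\rm out},z_v\rangle^2&\le\mathbb E\|Ky_{\rm out}\|^2+B^2\Lambda^{-2r}\,\mathbb E\|y_{\rm out}\|^2\\&\le\|Kh'\|^2+\big(9B^4\Lambda^{-7r}+B^2\Lambda^{-2r}(1+2B^2\Lambda^r)\big)\|h'\|_1\\&\le4k\|h'\|_1^2+8\eta^2\|h'\|_1+o(1)\|h'\|_1\\&\le\big(4\mathcal E_{i-1}+o(1)\big)\,\mathcal E_{i-1}/k .\end{aligned}$$

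Lemma 4.2 gives $\mathcal E_{i-1}\le2\cdot10^{-20}$, so $4\theta^{-2}(4\mathcal E_{i-1}+o(1))\le1/400$. Integrating (11) over $S^c$ proves the third claim. □

### B.4 Proof of Lemma 4.4

Fix a sound seed and keep the notation of Section B.3. We have $J\le3\ln k+21\ell\log_2\Lambda$, so the choice of $\ell_0$ gives

$$4\ell J\le\Lambda^\ell .\tag{12}$$

Let $\mathcal G_i$ be the event that the seed survives $i$ rounds and that $y_0,\dots,y_i$ are faithful at their respective levels.

*1. Coverage.* Condition on a history in $\mathcal G_{J-1}$, and consider the sum defining $\hat h_s$. By (8) and a Chernoff bound, $\int_S\hat h_s\ge\pi(S)/2000$ except with probability $e^{-x}$.

This sum has mean $h$, and Lemma 2.2 applies to it with $b=\sqrt N/\tau_1$, $\sigma^2=1/\tau_1$ and $\mathsf V=3\Lambda^3/k$. By (9), we have $\|\hat h_s\|^2\le\Lambda^4/k\le2\Lambda^4\pi(S)$ except with probability $e^{-x}$. For $X\ge0$ we have $\min\{1,X\}\ge\Lambda^{-5}X-\Lambda^{-10}X^2$. Hence

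$$\int_S\min\{1,\hat h_s\}\ge\Big(\frac{\Lambda^{-5}}{2000}-2\Lambda^{-6}\Big)\pi(S)\ge\eta\,\pi(S).$$

By Lemma 4.3 and (12), the probability that $\mathcal G_J$ or (3) fails is at most $(3J+4)e^{-x}\le xe^{-x}\le Me^{-M}$. There are at most $k$ sound seeds, so the total failure probability is at most $0.01$.

*2. Incorrect marks.* We have $\mathcal E_0\le1$ on $\mathcal G_0$, and $r_{i-1}\le r_i+1$. Induction using Lemma 4.3(3) gives

$$\mathbb E[\mathcal E_i1_{\mathcal G_i}]\le2C_1200^{r_i}\varepsilon+2^{-i}.$$

Let $X_s=1_{\mathcal G_{J-1}}\int_{S^c}\hat h_s$ and $C_2=2C_1200^2$. Since $r_{J-1}=2$ and $J-1\ge2\log_2N$,

$$\mathbb EX_s\le(C_2\varepsilon+N^{-2})/k .$$

Consider first the sound seeds whose scale satisfies $N^{-2}\le C_2\varepsilon$. By Markov's inequality, the sum of their $X_s$ is at most $200C_2\varepsilon$ with probability at least $0.99$.

For any other sound seed, $X_s$ is an integer multiple of $1/\tau_1\ge1/N$, so $\mathbb P[X_s>0]\le2/(Nk)$. All these $X_s$ vanish with probability at least $1-2/N_{\ell_0}\ge0.99$.

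Finally, each of the $O(\varepsilon k)$ unsound seeds has $\int\hat h_s\le4/k$, by the dropping rule. Thus $\Xi=O(\varepsilon)$. □

### B.5 Proof of Lemma 4.5

We first show that stopping on a constant fraction of every cluster removes the small eigenvalues.

**Lemma B.1.** *Let $p:V\to[0,1]$ satisfy $\int_{S_i}p\ge\eta\pi(S_i)$ for all $i$. Then $L+\nu p\succeq(\eta\nu/12)I$ for every $0<\nu\le\lambda$.*

*Proof.* By Lemma 2.1, $\|f-Qf\|^2\le2\langle f,Lf\rangle/\lambda+4\varepsilon\|f\|^2$. Also,

$$\eta\|Qf\|^2\le\int p\,(Qf)^2\le2\int pf^2+2\|f-Qf\|^2 .$$

Therefore

$$\eta\|f\|^2\le2\int pf^2+3\|f-Qf\|^2\le\frac6\nu\langle f,(L+\nu p)f\rangle+12\varepsilon\|f\|^2 .$$

The claim follows because $12\varepsilon\le\eta/2$. □

Since $\pi(Y^c)\le1/(4k)$, the set $Y$ contains at least half the mass of every cluster. Whatever the outcome of Steps 1 and 2, we thus have

$$L+q\succeq L+\kappa1_Y\succeq(\eta\kappa/12)I .\tag{13}$$

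In particular, the marked walk is absorbed almost surely. We now prove Lemma 4.5.

*1. An auxiliary walk.* Let $\omega'=\max\{\omega,1_{V_0}\}$ and $H=L+\lambda\omega'$. By (3) and Lemma B.1, $H\succeq c\lambda I$ with $c=\eta/12$.

The *auxiliary walk* moves, stops with mark $s$, or stops without a mark, with probabilities proportional to $1$, $\lambda\omega_s$ and $\lambda(\omega'-\omega)$. It is the marked walk with $\kappa=0$, with an extra chance of termination before each transition. We couple the two walks in this way. The auxiliary walk from $u$ ends with mark $s$ with probability $f_s(u)$, where $f_s=H^{-1}\lambda\omega_s$.

Let $\Gamma=1+\lambda\omega'$. The self-adjoint operator

$$\Gamma^{-1/2}P\Gamma^{-1/2}=I-\Gamma^{-1/2}H\Gamma^{-1/2}$$

has nonnegative entries. By the Perron–Frobenius theorem its norm is its largest eigenvalue, which is at most $1-c\lambda/2$. Hence the auxiliary walk from $u\in Y$ makes $t^*$ moves with probability

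$$\big((\Gamma^{-1}P)^{t^*}1\big)(u)\le\sqrt{2/\pi(u)}\;e^{-c\lambda t^*/2}\le\frac{3n}{900n^2}.$$

Define the *ideal process* by using auxiliary walks, without a time limit, from the paused roots. There are at most $3n$ such walks in the three repetitions. With probability at least $0.99$ they all end within $t^*$ transitions. In that case every mark assigned by the ideal process is also assigned by the algorithm.

By Lemma 2.3, one repetition of the ideal process gives $u$ the mark $s$ with probability $\tilde f_s(u)$, where

$$(L+q)\tilde f_s=\lambda\omega_s+\kappa1_Yf_s=(L+q)f_s+\lambda(\omega'-\omega)f_s .$$

The inverse of $L+q$ has nonnegative entries, so $\tilde f_s\ge f_s$.

*2. The error of the vote.* Let $s$ be sound and $S=S(s)$. Since $\omega'=\omega$ on $S$,

$$1_S-f_s=H^{-1}L1_S+\lambda H^{-1}(\omega1_S-\omega_s).$$

From $H\succeq L$ we get $LH^{-1}L\preceq L$. Therefore

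$$\|H^{-1}L1_S\|^2\le\frac{\langle L1_S,H^{-1}L1_S\rangle}{c\lambda}\le\frac{\langle1_S,L1_S\rangle}{c\lambda}\le\frac{\varepsilon\pi(S)}c .$$

The second term has squared norm at most $c^{-2}\|\omega1_S-\omega_s\|_1$, because $|\omega1_S-\omega_s|\le1$. Since $\omega_s\le\hat h_s$,

$$\sum_{s\text{ sound}}\|\omega1_{S(s)}-\omega_s\|_1=\sum_{s\text{ sound}}\Big(\int_{S(s)}\sum_{s'\ne s}\omega_{s'}+\int_{S(s)^c}\omega_s\Big)\le2\,\Xi .$$

Thus $\sum_{s\text{ sound}}\|1_{S(s)}-f_s\|^2=O(\varepsilon+\Xi)$.

A vertex $u\in S(s)$ fails to receive label $s$ in the ideal vote with probability at most $3(1-f_s(u))^2$. Let $\mu$ be the mass of the vertices $u$ whose actual label is not a sound seed $s$ with $u\in S(s)$. Markov's inequality and the coupling give $\mu=O(\varepsilon+\Xi+\pi(V_0))$ with probability at least $0.98$.

*3. Exactly $k$ parts.* The classes of the sound seeds number at most $k$ and have total mass at least $1-\mu$. The $k$ heaviest classes therefore miss mass at most $\mu$. Match every retained sound class to its cluster, and complete the matching arbitrarily. The misplaced mass is then at most $2\mu$.

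Each empty class accounts for misplaced mass at least $1/(2k)$, and filling it moves one vertex, of mass at most $2/k$. The final misplaced mass is thus at most $10\mu$. □

### B.6 Proof of Lemma 4.6

Write $\bar n=n+k\log^{11}k$.

*1. Seeding and initial functions.* Computing $\pi$ and all the values $\ell(u)$ takes $O(n)$ time. Consider a point $u\in\Omega$ with $\ell(u)=j$. It takes part in at most $2\Lambda^j$ repetitions over all scales, and its walks cost $O(tj\Lambda^{7j})$ in total. If it becomes a seed, its function $y_0$ costs a further $O(t\Lambda^{9j})$.

We compute the inner products by listing the pairs of walks that end in the same cell. For points of scales $j$ and $j'$, the expected number of such pairs in one repetition is at most

$$\Lambda^{10\ell+j+j'}\cdot\frac2{N_\ell}\langle\bar K_j\delta_u,\bar K_{j'}\delta_v\rangle=\frac{2\Lambda^{j+j'}}k\langle\bar K_j\delta_u,\bar K_{j'}\delta_v\rangle .$$

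Charge these pairs to the point of larger scale. A point paired with itself contributes $O(\Lambda^{2j})$, by (5). For an independent $v\sim\pi$ and each $j'\le j$, we have $\mathbb E[1_{\{\ell(v)=j'\}}\bar K_{j'}\delta_v]\le1$ pointwise. The expected charge to $u$ is therefore $O(jM\Lambda^{2j})$ per repetition, and $O(j\Lambda^{4j})$ in total.

A median is nonzero only if more than half of its inputs are, so all medians can be found within this budget. A candidate centre has $g(u,u)\ge1/5$, which forces $g(u,v)>0$ for every $v$ in either of its balls. The scan thus needs to inspect only nonzero entries of $g$.

The expected cost of this part is

$$O\Big(n+t\,kM\sum_u\pi(u)\Lambda^{9\ell(u)}\Big)=O(t\bar n),$$

by $M\le\Lambda^{\ell(u)}$ and (4).

*2. Growth.* Let $\ell^*$ be the largest scale of a point in $\Omega$. Group the vertices by $\min\{\ell(u),\ell^*\}$. Build an alias table within each group, and one over the groups for each $U_\ell$ with $\ell\le\ell^*$. This costs $O(n+(\ell^*)^2)$, which the preceding budget covers, and it lets us sample from each $U_\ell$ in constant time.

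Suppose that scale $\ell$ has $k_\ell\ge1$ seeds, and consider round $i$ with $r=r_i$. By the dropping rule, all its walks cost

$$O\big(t\,r\Lambda^{-r}N_\ell\,(\pi(U_\ell)+k_\ell/k)\big).\tag{14}$$

To evaluate the tests, store at each cell the nonzero values of the functions $y^s_{i-1}$. By stationarity, the expected number of test walks ending in a given cell $\Delta$ is at most $\tau_{r_i}\Lambda^{2r_{i-1}}|\Delta|\le2\Lambda$. Each stored value is thus read $O(1)$ times in expectation, and we charge this work to its creation.

By (12), $\sum_ir_i\Lambda^{-r_i}=O(1)$. Every seed of scale $\ell$ deletes at least $M/8$ points of $\Omega\cap U_\ell$, so $\mathbb Ek_\ell\le8k\pi(U_\ell)$. Summing (14) over rounds and scales, and using (4), gives $O(t\bar n)$.

*3. Extension and voting.* Alias tables for the marks are built in time linear in the number of accepted points. By (13) and $L+q\succeq L$, the first $k$ eigenvalues of $L+q$ are at least $\eta\kappa/12$, and the others are at least $\lambda$. Hence

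$$\mathrm{tr}(L+q)^{-1}\le\frac{12k}{\eta\kappa}+\frac n\lambda=O(n/\lambda).$$

The transient part of the marked walk is $P'=(1+q)^{-1}P$, and $(I-P')^{-1}=(L+q)^{-1}(1+q)$. Since $q\le2$, Lemma 2.3 bounds the expected time of Wilson's algorithm by $O(n/\lambda)$.

The tree at $(u,\text{pause})$ is nonempty exactly when it contains $u$. By Lemma 2.3, this has probability $\kappa1_Y(u)[(L+q)^{-1}]_{uu}$. The expected number of paused roots is therefore at most $\kappa\,\mathrm{tr}(L+q)^{-1}=O(k)$. Their walks cost $O(kt^*)=O((n+k\log k)/\lambda)$ in expectation. Step 4 takes $O(n)$ further time, using linear-time selection. Since $t=O(1/\lambda)$, the lemma follows. □

## C OMITTED DETAILS FROM SECTION 5

In both constructions all degrees equal $1$, so degree queries reveal nothing.

*Proof of Theorem 5.1(1).* Divide the vertices into $n/2$ fixed pairs, and assign the pairs uniformly at random to $k$ clusters of equal size. Put weight $1-\lambda$ on each pair. Add weight $\lambda/(n/k-1)$ between every two vertices of the same cluster. Then $\lambda_{k+1}=\lambda\frac{n/k}{n/k-1}\in[\lambda,2\lambda]$.

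With probability $1-\lambda$ a query returns the partner of the queried vertex. Otherwise it gives a *long* answer, which is a uniformly random other vertex of the same cluster. We reveal to the algorithm which case occurred.

Suppose that the algorithm makes at most $n/(1000\lambda)$ queries. With probability at least $0.9$ there are at most $n/100$ long answers, and then the pairs they touch contain at most $n/25$ vertices. Condition on such a transcript and on the clusters of the touched pairs. The assignment of the other pairs remains uniform among all completions. Two distinct untouched pairs therefore share a cluster with probability at most

$$\frac{n/(2k)-1}{0.48n-1}\le0.53 .$$

Choose $u$ uniformly, and choose $v$ uniformly from the output part containing $u$. Both vertices have uniform marginals. They belong to the same pair with probability at most $2k/n\le0.02$. On the event above, one of them belongs to a touched pair with probability at most $0.08$. Overall, they share a cluster with probability at most $0.1+0.02+0.08+0.53=0.73$.

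A successful output misplaces at most $n/20$ vertices, and then $u$ and $v$ share a cluster with probability at least $0.9$. Success probability $0.9$ would thus make the overall probability at least $0.81$, a contradiction. □

*Proof of Theorem 5.1(2).* Form $2h$ fixed blocks, each consisting of two pairs, and choose $h$ of the blocks uniformly at random to be *joined*. In a joined block, each vertex has weight $1-\lambda$ to its partner and $\lambda/2$ to each of the other two vertices. In any other block, each vertex has weight $1$ to its partner. The $3h$ components have sizes $2$ and $4$, so they are almost-balanced, and $\lambda_{k+1}=2\lambda$.

For each joined block, toss in advance the coins that decide whether its successive queries return the partner. Let $b=\lfloor\ln h/(4\lambda)\rfloor$, and call a joined block *silent* if its first $b$ coins all select the partner. Each joined block is silent independently with probability $(1-\lambda)^b\ge h^{-1/2}$. A silent block therefore exists except with probability $e^{-\sqrt h}$.

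Choose one silent block uniformly, and reveal the identities and answers of all other joined blocks. The hidden block is uniform among the $h+1$ remaining blocks. Fix the randomness of an algorithm that makes at most $hb/4$ queries, and consider the run in which all these $h+1$ blocks always return partners. At most $h/4$ of them are queried more than $b$ times.

Unless the hidden block is one of those, the true run is identical to this one. The output of this run is correct for at most one position of the hidden block. The success probability is thus at most

$$\frac{h/4+1}{h+1}+e^{-\sqrt h},$$

which is less than $9/10$ for large $h$. Since $hb/4=\Omega(k\log k/\lambda)$, the claim follows. □
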